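\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}

\title{Learning interaction kernels in heterogeneous systems of agents:\\ the cost of unequal populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of interacting agents often mix a few agents of one type with a crowd of another. Lu, Maggioni and Tang showed that the interaction kernels of such systems can be learned from $M$ trajectories at a rate whose exponent does not involve the number $N$ of agents. We determine how the error must depend on $N$ and on the number $K\ge2$ of types. We use their model in $\R^d$, with Gaussian initial conditions, exact observations at finitely many times, and $s$-H\"older kernels of finite range. In the worst case over the population sizes, the minimax error is
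\[
\min\{1,N^{\lambda_K}/M\}^{s}\,(MN)^{o(1)},\qquad
\lambda_K=\frac{(2s+1)^{K-2}-1}{(2s+1)^{K-1}-1}.
\]
The lower bound holds for all $d$ and $s\ge1$, and the upper bound for $2s(d-1)\le d+2$. For Lipschitz kernels and $K=2,3,4,\dots$ the exponents are $0,\frac14,\frac4{13},\dots$. Learning is thus nearly dimension-free with two types, while with three or more no estimator has a polynomial rate uniformly in $N$. The obstruction is that a minute change in the kernel of a rare type can cancel a much larger change in the kernel of an abundant one.
\end{abstract}

\section{Introduction}

Predators and their prey, leaders and their followers, and impurities in a solvent are all systems of interacting agents whose types occur in very different numbers. The forces between the types are seldom known and have to be inferred from the motion. Since these systems are large, one would like the number of experiments to be governed by the complexity of the forces and not by the number of agents. This paper determines when that is possible.

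Nonparametric estimation of a radial interaction kernel was studied in the mean-field regime in \cite{BFHM}, and from many trajectories in \cite{LZTM}. Lu, Maggioni and Tang \cite{LMT} developed the theory for several types. Under a coercivity condition they proved the rate $(\log M/M)^{s/(2s+1)}$ for least squares on exact data. They also examined whether the constants can be independent of $N$, for Gaussian initial conditions with one or two types, and they left open the correct dependence on $N$ and $K$ \cite[Sections 2.3 and 5]{LMT}. Coercivity was investigated further in \cite{LLMTZ,LL}, and second-order systems in \cite{MTZM}. The closest lower bound is due to Wang, Seroussi and Lu \cite{WSL}. They show that $M^{-s/(2s+1)}$ is the minimax rate for one type, fixed $N$ and noisy velocities, and they too ask what happens as $N$ grows. Recent work on several types covers Gaussian process estimators for two species \cite{FKT}, unknown interaction types and networks \cite{LWLM}, and inference for interacting diffusions \cite{NPK,SKP}. To our knowledge, no lower bound in terms of the population sizes is available for the problem of \cite{LMT}.

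We consider $N$ agents in $\R^d$, divided into known types $C_1,\dots,C_K$ of sizes $1\le N_1\le\dots\le N_K$. They move according to
\begin{equation}\label{ode}
\dot x_i=\sum_{k'=1}^K\frac1{N_{k'}}\sum_{i'\in C_{k'}}\phi_{kk'}(|x_{i'}-x_i|)\,(x_{i'}-x_i),\qquad i\in C_k .
\end{equation}
The kernels $\bm\phi=(\phi_{kk'})$ are unknown, and no relation between $\phi_{kk'}$ and $\phi_{k'k}$ is assumed. The data are the exact positions and velocities of all agents at times $0=t_1<\dots<t_L=T$ along $M$ trajectories. All initial positions are independent standard Gaussian vectors. Our question is the following.
\begin{itemize}
\item[(Q)] How many trajectories does the best estimator need, as a function of the number of agents and the number of types?
\end{itemize}

\subsection{Contribution and main results}

Put $\beta=2s+1$ and $N_0=1$. The answer is expressed through
\begin{equation}\label{Lambda}
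\Lambda_{kk'}=\min_{1\le j\le k'}\ \max\Big\{1,\frac{N_{j-1}}{N_k}\Big\}\Big(\frac{N_{k'}}{N_j}\Big)^{1/\beta}.
\end{equation}
Up to factors $(MN)^{o(1)}$, and with $2s(d-1)\le d+2$ in the upper bounds, we prove three results.
\begin{enumerate}
\item[(i)] For all population sizes, $\phi_{kk'}$ can be estimated with error $\min\{1,\Lambda_{kk'}/M\}^s$ (Theorem~\ref{upper}).
\item[(ii)] If the first type is a single agent, as the predator is in \cite{LMT}, this is optimal for every kernel acting on it, whatever the other sizes are (Theorem~\ref{lower}).
\item[(iii)] The largest possible value of $\Lambda_{kk'}$ is of order $N^{\lambda_K}$. It is attained by the sizes $1,u,u^{1+\beta},u^{1+\beta+\beta^2},\dots$ (Theorem~\ref{main}).
\end{enumerate}

The formula has a simple explanation when $N_k=1$. An oscillating change of size $\varepsilon$ in $\phi_{kq}$ alters a velocity by about $\varepsilon/\sqrt{N_q}$. The unresolved part of the kernel of a rare type therefore acts as noise, strongly amplified, in the estimation of the kernel of an abundant type. The observer can remove the types $q<j$ by keeping only trajectories in which the agent starts far enough in the Gaussian tail to be out of their range. About $M_*=M/N_{j-1}$ trajectories remain. They resolve $\phi_{kj}$ to accuracy $M_*^{-s}$, which leaves noise of level $\sigma=(N_{k'}/N_j)^{1/2}M_*^{-s}$. The regression rate $(\sigma^2/M_*)^{s/\beta}$ then corresponds to the $j$-th term of \eqref{Lambda}. The lower bound shows that nothing does better than the best of these choices.

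\subsection{Discussion and future work}

For bounded $N$ our rate is $M^{-s+o(1)}$. This exponent is familiar for exact values of a function at random points \cite{KK,KS}; see \cite{YBM} for velocity fields observed along exact trajectories. Our contribution is the dependence on the populations. It contrasts with additive regression at a fixed noise level, where under suitable conditions a component can be estimated as well as if the others were known \cite{GM,Wahl}. The principle that many weak coordinates behave like noise appears in work on random information \cite{HKNPU} and overparametrized regression \cite{BLLT}. Here it operates at $K-1$ scales at once, and through observations that are nonlinear in the kernels.

The exponents use both the Gaussian tails and the finite range of the kernels, and other initial laws may give other values. We keep $L$ fixed and do not treat continuous observation. We also do not claim that (i) is sharp when $N_k$ is large, since our estimator uses one velocity per trajectory.

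\subsection{Notation}

The quantities $d,K,L,t_1,\dots,t_L$, the smoothness $s\ge1$, and the constants $R,S>0$ below are fixed. Put $Q=MN$. We write $a\lessapprox b$ if $a\le C_\eta Q^\eta b$ for every $\eta>0$, and $a\approx b$ if also $b\lessapprox a$. We write $a\asymp b$ for equality up to constant factors. Constants may depend on the fixed quantities and on auxiliary parameters $\delta,D,J$, but never on $M$ or the $N_k$. ``With high probability'' means with probability tending to one as $Q\to\infty$, uniformly in $M$ and the $N_k$.

The standard Gaussian density on $\R^d$ is $g$, and $F_\varphi(z)=\varphi(|z|)z$. For a matrix $A$, we denote by $\|A\|$, $\|A\|_\HS$ and $A^+$ its operator norm, Hilbert--Schmidt norm and pseudo-inverse.

\subsection{Outline and organization}

Section~\ref{theory} states the rates. Section~\ref{algorithm} describes the estimator, and Section~\ref{example} the example behind the lower bound. Section~\ref{coer} relates the results to coercivity. The longer proofs are in the Appendix.

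\section{Learning theory}\label{theory}

\subsection{Measures and function spaces}

Let $\mathcal K^s_{R,S}$ be the set of functions on $[0,\infty)$ that vanish on $[R,\infty)$ and have $C^s$ norm at most $S$. Here $C^s=C^{r,\alpha}$ with $s=r+\alpha$ and $0<\alpha\le1$, so $s=1$ gives the admissible Lipschitz kernels of \cite{LMT}. Let $\rho$ be the law of the initial distance between two agents, and set
\[
\|\varphi\|_\rho^2=\int\varphi(r)^2r^2\,\rho(dr),\qquad
\|\varphi\|_*^2=\int_{|z|\le R}|F_\varphi(z)|^2\,dz .
\]
These norms are equivalent on functions supported in $[0,R]$. The minimax risks are
\[
\cR_{kk'}=\inf_{\widehat\phi}\ \sup_{\bm\phi\in(\mathcal K^s_{R,S})^{K\times K}}\E\|\widehat\phi-\phi_{kk'}\|_\rho,
\qquad \cR=\max_{k,k'}\cR_{kk'},
\]
where $\widehat\phi$ is any measurable function of the data. A pair $(k,k)$ with $N_k=1$ is always omitted, because its kernel plays no role in \eqref{ode}.

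For $L=1$ this is the loss of \cite{LMT}. For $L>1$ they average the law of the distance over the observation times. That measure dominates $\rho/L$, so our lower bounds hold for their loss as well. Our upper bounds concern $\rho$.

\subsection{Rates of convergence}

The upper bound requires
\begin{equation}\label{dim}
2s(d-1)\le d+2 .
\end{equation}
This condition keeps the rarely sampled distances near zero from dominating the error. It holds for Lipschitz kernels when $d\le4$, and for the values $(d,s)=(1,1)$ and $(2,2)$ used in the experiments of \cite{LMT}.

\begin{theorem}[Upper bound]\label{upper}
Assume \eqref{dim}. For all $M$, all population sizes and all pairs $(k,k')$,
\[
\cR_{kk'}\lessapprox\min\{1,\Lambda_{kk'}/M\}^s .
\]
The data at time $t_1=0$ suffice.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $d\ge1$, $s\ge1$ and $L\ge1$ be arbitrary, and let $N_1=1$. For all $M$, all $N_2\le\dots\le N_K$ and $2\le k'\le K$,
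\[
\cR_{1k'}\gtrapprox\min\{1,\Lambda_{1k'}/M\}^s .
\]
\end{theorem}

Optimizing over the populations answers (Q).

\begin{theorem}[Dependence on $N$ and $K$]\label{main}
Let $N\ge K\ge2$ and $\lambda_K=(\beta^{K-2}-1)/(\beta^{K-1}-1)$. Under \eqref{dim},
\[
\max_{N_1+\dots+N_K=N}\cR\ \approx\ \min\{1,N^{\lambda_K}/M\}^s .
\]
The lower bound holds without \eqref{dim}. In particular, if $K\ge3$ there are no $a,C>0$ such that $\cR\le CM^{-a}$ for all $M$ and all population sizes.
\end{theorem}

\begin{proof}
We have $\Lambda_{k1}=1$. For $k'\ge2$ put $a_j=\log(N_j/N_1)$, so that $a_1=0$ and
\[
\log\Lambda_{kk'}\le a_{j-1}+(a_{k'}-a_j)/\beta,\qquad 2\le j\le k'.
\]
Average these inequalities with weights $\beta^{k'-j}$. Since $\sum_{j=2}^{k'}\beta^{k'-j}(a_{j-1}-a_j/\beta)=-a_{k'}/\beta$, we obtain
\[
\log\Lambda_{kk'}\le\frac{a_{k'}}\beta\Big(1-\frac{\beta-1}{\beta^{k'-1}-1}\Big)=\lambda_{k'}a_{k'}\le\lambda_K\log N .
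\]
Theorem~\ref{upper} gives the upper bound.

For large $N$ take $N_j=\lfloor N^{b_j}\rfloor$ for $j<K$, where $b_j=(\beta^{j-1}-1)/(\beta^{K-1}-1)$, and put the remaining agents in type $K$. Then $N_1=1$, $N_K\asymp N$, and $b_{j-1}+(1-b_j)/\beta=\lambda_K$ for every $2\le j\le K$. The term $j=1$ in \eqref{Lambda} is at least the term $j=2$. Hence $\Lambda_{1K}\asymp N^{\lambda_K}$, and Theorem~\ref{lower} applies. For bounded $N$, any sizes with $N_1=1$ will do. The last assertion follows by taking $M=\lfloor N^{\lambda_K}\rfloor$ and $N\to\infty$.
\end{proof}

For example, take Lipschitz kernels and three types with sizes $1$, about $N^b$, and about $N$. Then $\Lambda_{13}\asymp N^{\min\{b,(1-b)/3\}}$. The middle type costs nothing if it is very small or very large, and it is most harmful when it has $N^{1/4}$ members.

\section{Algorithm}\label{algorithm}

Fix $(k,k')$, an index $j$ attaining the minimum $\Lambda=\Lambda_{kk'}$ in \eqref{Lambda}, and $\delta\in(0,1)$. If $M/\Lambda<Q^{3\delta}$, the estimator is zero. Otherwise put $M_*=M\min\{1,N_k/N_{j-1}\}$ and
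\[
M_0=\lceil Q^{-\delta}M_*\rceil,\qquad n'=\lceil Q^{-2\delta}M_*\rceil,\qquad n=\lceil Q^{-2\delta}M/\Lambda\rceil .
\]
Since $M/\Lambda=M_*(N_j/N_{k'})^{1/\beta}$, these satisfy
\begin{equation}\label{sizes}
Q^\delta\le n\le n'\le2Q^{-\delta}M_0,\qquad N_{k'}n^\beta\le2^\beta N_j(n')^\beta .
\end{equation}

\subsection{Hypothesis spaces}

Fix an integer $D\ge d(s+1)/\delta$. Let $\cH_n$ consist of the piecewise polynomials of degree at most $D$ with knots $r_p=R(p/n)^{1/d}$, $0\le p\le n$, extended by zero beyond $R$. The knots cut the ball of radius $R$ into shells of equal volume. We give $\cH_n$ the norm $\|\cdot\|_*$ and write $\Pi_n$ for the orthogonal projection onto it.

\subsection{Selection of trajectories}

Let $\theta=1/(2KN_{j-1})$ and define $r_*$ by $\int_{|x|\ge r_*}g=\theta$. Designate $\min\{\lceil N_k/2\rceil,N_{j-1}\}$ agents of type $k$ as \emph{candidates}. Let $\mathcal A$ consist of the candidates and all agents of types $q<j$.

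Keep a trajectory if exactly one agent of $\mathcal A$ starts in $\{|x|\ge r_*\}$, this agent is a candidate, and its initial position $y$ satisfies $r_*+R\le|y|\le r_*+R+1$. At time zero, no other member of $\mathcal A$ exerts a force on it.

\subsection{Regression}

Form $B=\lceil\log^2Q\rceil$ disjoint batches of $M_0$ kept trajectories, and return zero if there are too few. Within a batch, let $y_1,\dots,y_{M_0}$ be the initial positions of the selected agents, and let $v\in\R^{dM_0}$ list their initial velocities. Then
\[
v=\sum_{q\ge j}\Psi_q\phi_{kq},\qquad
\Psi_q\varphi=\Big(\frac1{N_q}\sum_{i\in C_q\setminus\mathcal A}F_\varphi\big(x_i^{(m)}(0)-y_m\big)\Big)_{m\le M_0}.
\]
Let $\overline\Psi$ be the expectation of $\Psi_{k'}$ given the $y_m$, which is a known Gaussian integral. Let $P$ be the orthogonal projection onto the orthogonal complement of
\[
\overline\Psi\,\cH_n+\sum_{q\ge j,\ q\ne k'}\Psi_q\cH_{n'} .
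\]
The estimate from the batch is the minimizer of $|P(v-\Psi_{k'}\varphi)|$ over $\varphi\in\cH_n$ of least norm. This is partialling out as in \cite{Rob}, with the other kernels resolved at least as finely as the target.

We combine the batches by the usual median device \cite{HSab}. Let $\varepsilon=Q^\delta n^{-s}$. Choose the first estimate that lies within $2\varepsilon$ of more than half of the estimates, or zero if there is none. Finally, project it onto the smallest centered $\|\cdot\|_*$-ball containing $\mathcal K^s_{R,S}$.

\section{An example in which rare types hide abundant ones}\label{example}

Let $N_1=1$, fix $k'\ge2$ and $\delta\in(0,1)$, and write $\Lambda=\Lambda_{1k'}$. The symbols $n$ and $D$ now take new values. For $2\le q\le k'$ put
\[
n_q=\Big\lceil Q^{3\delta}\max\{1,M/\Lambda\}(N_{k'}/N_q)^{1/\beta}\Big\rceil,\qquad n=n_{k'},\qquad
\tau=Q^{-\delta}(N_{k'}n^\beta)^{-1/2}.
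\]
Because $1\le\Lambda\le N_{q-1}(N_{k'}/N_q)^{1/\beta}$,
\begin{equation}\label{nq}
Q^{3\delta}\le n_{k'}\le\dots\le n_2\le2Q^4,\qquad
n_q\ge\frac{Q^{3\delta}M}{N_{q-1}},\qquad
\tau\sqrt{N_q}\asymp Q^{-\delta}n_q^{-s-1/2}.
\end{equation}
Cut $[R^2/4,R^2/2]$ into $K$ equal parts. Cut the $q$-th part into $n_q$ cells $I_{qp}=[c_{qp},c_{qp}+h_q]$ of length $h_q=R^2/(4Kn_q)$. Fix an integer $D\ge4/\delta$, and let $w$ be the $D$-th derivative of a nonzero function in $C_c^\infty(0,1)$. Thus $w$ is orthogonal to the polynomials of degree less than $D$. Define
\[
U_{qp}(z)=h_q^{1/2}\,w\Big(\frac{|z|^2-c_{qp}}{h_q}\Big),\qquad
\psi_{qp}(r)=2h_q^{-1/2}\,w'\Big(\frac{r^2-c_{qp}}{h_q}\Big).
\]
Then $\nabla U_{qp}=F_{\psi_{qp}}$, the $\psi_{qp}$ have disjoint supports, and $\|\psi_{qp}\|_\rho\asymp1$.

Let $\xi=(\xi_{qp})$ be a standard Gaussian vector, independent of the initial conditions. The example is
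\begin{equation}\label{prior}
\phi_{1q}=\tau\sqrt{N_q}\sum_{p=1}^{n_q}\xi_{qp}\psi_{qp}\quad(2\le q\le k'),\qquad\text{all other kernels zero.}
\end{equation}
Rarer types receive smaller and more oscillatory kernels. By \eqref{nq}, $\|\phi_{1q}\|_{C^s}\le CQ^{-\delta}\|\xi\|_\infty$. The kernels are therefore admissible when $\|\xi\|_\infty\le\log Q$ and $Q$ is large.

Only the agent of type $1$ moves. Let $y_m$ be its initial position in trajectory $m$, and put $z_i^{(m)}=y_m-x_i^{(m)}(0)$. Its displacement solves $\dot x=f_m(x)$, $x(0)=0$, where
\begin{equation}\label{field}
f_m=-\nabla V_m,\qquad
V_m(x)=\tau\sum_{q=2}^{k'}N_q^{-1/2}\sum_{i\in C_q}\sum_p\xi_{qp}U_{qp}(z_i^{(m)}+x).
\end{equation}
We show in Section~\ref{prooflower} that the data leave a fixed fraction of the variance of $\phi_{1k'}$ undetermined. This happens although $\phi_{1k'}$ may have far fewer coefficients than there are trajectories.

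\section{Discussion of the coercivity condition}\label{coer}

The lower bound is not caused by a failure of identifiability. The following elementary bound, a variant of those in \cite[Section 5]{LMT}, shows that their coercivity condition holds for $L=1$ and all population sizes.

\begin{proposition}
For any kernels, $\displaystyle\sum_k\frac1{N_k}\sum_{i\in C_k}\E|\dot x_i(0)|^2\ge\frac1{4N}\sum_{k,k'}\|\phi_{kk'}\|_\rho^2$.
\end{proposition}

\begin{proof}
Let $x,y$ be independent standard Gaussians and $F=F_\varphi(x-y)$. By antisymmetry, $\E[F|x]$ and $\E[F|y]$ are centered and have the same $L^2$ norm. They are projections of $F$ onto orthogonal subspaces, so $\E|F-\E[F|y]|^2\ge\frac12\|\varphi\|_\rho^2$. Given $x_i(0)$, the terms in \eqref{ode} are independent. For $i\in C_k$, type $k'$ thus contributes at least $\frac12(N_{k'}-1_{k=k'})N_{k'}^{-2}\|\phi_{kk'}\|_\rho^2\ge\|\phi_{kk'}\|_\rho^2/(4N)$ to the expected conditional variance of $\dot x_i(0)$.
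\end{proof}

For two types, \cite[Section 5.2]{LMT} proposes known disjoint supports as a way to obtain constants independent of $N$. The kernels \eqref{prior} are supported in fixed intervals with disjoint interiors. With three or more types, this prior information is therefore not enough to give a polynomial rate that is uniform in $N$.

\section{Appendix: proofs}

We may assume throughout that $Q$ is large. For the upper bound this is because the risk is bounded. For the lower bound it is because the risk is nonincreasing in $M$, and multiplying $M$ by a constant changes only the constants.

\subsection{A lemma on random matrices}

We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}. If $Y$ is a sum of independent centered $a\times b$ matrices of norm at most $\zeta$, and $\sigma^2=\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\}$, then
\[
\E\|Y\|\le\sigma\sqrt{2\log(a+b)}+\tfrac13\zeta\log(a+b).
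\]
We combine it with a standard decoupling argument \cite[Section 6.1]{Ver}.

\begin{lemma}\label{matrix}
Let $W=\sum_\nu Z_\nu$ be a finite sum of independent centered $a\times b$ matrices. Suppose that $\|Z_\nu\|\le\zeta$ and $\E(u^\top Wv)^2\le\kappa|u|^2|v|^2$ for all $u,v$. Put $\ell=\log(a+b+1)$. For fixed orthogonal projections $P,P'$ of rank at most $r$,
\begin{align}
\E\|PWP'\|&\le C\ell\,(\sqrt{\kappa r}+\zeta),\label{m1}\\
\E\|WW^\top-\E WW^\top\|&\le C\ell^2(\sqrt{\kappa a}+\zeta)(\sqrt{\kappa(a+b)}+\zeta).\label{m2}
\end{align}
\end{lemma}

\begin{proof}
For $Y=PWP'$, summing the hypothesis over orthonormal bases of the ranges of $P'$ and $P$ gives $\sigma^2\le\kappa r$. This proves \eqref{m1}.

The sum $\sum_\nu(Z_\nu Z_\nu^\top-\E Z_\nu Z_\nu^\top)$ has terms of norm at most $\zeta^2$, and $\sigma^2\le\zeta^2\|\E WW^\top\|\le\zeta^2\kappa b$. Bernstein's inequality bounds its expected norm by the right side of \eqref{m2}.

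The remaining part $\sum_{\nu\ne\nu'}Z_\nu Z_{\nu'}^\top$ is the average of $4W_IW_{I^c}^\top$ over all sets of indices $I$, where $W_I=\sum_{\nu\in I}Z_\nu$. The two factors are independent and both satisfy the hypotheses. The projection $P'$ onto the row space of $W_{I^c}$ has rank at most $a$, and $\|W_IW_{I^c}^\top\|\le\|W_IP'\|\,\|W_{I^c}\|$. Apply \eqref{m1} to the first factor given $W_{I^c}$, and then to the second.
\end{proof}

\subsection{Proof of the upper bound}

\begin{lemma}\label{approx}
Assume \eqref{dim}. Let $\phi\in\mathcal K^s_{R,S}$, $\varphi\in\cH_n$ and $y\in\R^d$. Then
\[
\|\phi-\Pi_n\phi\|_*^2\le Cn^{-2s}\log(2n),\qquad \sup|F_\varphi|\le C\sqrt n\,\|\varphi\|_*,
\]
\[
\Big|\int F_{\phi-\Pi_n\phi}(z)\,g(y+z)\,dz\Big|\le Cn^{-D/d}.
\]
\end{lemma}

\begin{proof}
The $p$-th interval has length at most $r_p/p\le Rn^{-1/d}$, and its shell has volume $C/n$. Taylor approximation gives
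\[
\|\phi-\Pi_n\phi\|_*^2\le\frac Cn\sum_{p=1}^nr_p^2\Big(\frac{r_p}p\Big)^{2s}
\le Cn^{-2s-1}\sum_{p=1}^n\Big(\frac pn\Big)^{(2s+2)/d-2s}.
\]
By \eqref{dim} the last exponent is at least $-1$, which proves the first bound.

On each shell, the supremum of $|F_\varphi|^2$ is at most a constant times its average, by equivalence of norms on polynomials of degree $D$. The constant is uniform: the first shell is a dilate of the unit ball, and on the others $r$ varies by a factor of at most $2$. This proves the second bound.

The last integral equals $\int_0^R(\phi-\Pi_n\phi)(r)\,G_y(r)\,r^{d+1}dr$, where $G_y(r)=r^{-1}\int_{S^{d-1}}\omega\,g(y+r\omega)\,d\omega$. The spherical integral vanishes at $r=0$, so every derivative of $G_y$ is bounded uniformly in $y$. By orthogonality we may subtract from $G_y$ its Taylor polynomial on each interval, which leaves $O(n^{-D/d})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
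We show that the estimator of Section~\ref{algorithm} has risk at most $CQ^{3s\delta}\min\{1,\Lambda/M\}^s$. This is clear if $M/\Lambda<Q^{3\delta}$, so assume the contrary.

\emph{Selection.} Since $\theta\asymp(1+r_*)^{d-2}e^{-r_*^2/2}$ and $\theta\ge1/(2KN)$, we have $r_*\le C\sqrt{\log Q}$ and
\begin{equation}\label{flat}
g(x)\approx\theta\qquad\text{for }r_*\le|x|\le r_*+2R+1 .
\end{equation}
Also $|\mathcal A|\le KN_{j-1}$, so $(1-\theta)^{|\mathcal A|-1}\ge\frac12$. A trajectory is therefore kept with probability $\gtrapprox\theta\min\{N_k,N_{j-1}\}\asymp M_*/M$. By Chernoff's inequality, at least $BM_0$ trajectories are kept, except with probability $\exp(-Q^\delta)$.

Condition on the initial positions of $\mathcal A$ in all trajectories. The other initial positions remain independent standard Gaussians, and at least $N_{k'}/3$ agents of type $k'$ lie outside $\mathcal A$. We work in one batch.

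\emph{Conditioning of the regression.} Let $W$ be the matrix of $(N_{k'}/\theta)^{1/2}(\Psi_{k'}-\overline\Psi)$ in an orthonormal basis of $\cH_n$. It is independent of $P$, and it is a sum of independent centered terms, one for each trajectory and agent. Lemma~\ref{matrix} applies with $\kappa\lessapprox1$, by \eqref{flat}. We may take $\zeta\le C\sqrt n$, by Lemma~\ref{approx} and $N_{k'}\theta\ge1/(2K)$.

The ball of radius $R$ about $y_m$ has Gaussian measure at most $\theta\le\frac12$. By Cauchy--Schwarz, the total variance of $F_\varphi(x-y_m)$ is at least half its second moment. Hence $\lambda_{\min}(\E W^\top W)\gtrapprox M_0$. As $I-P$ has rank at most $Cn'$, Lemma~\ref{matrix} gives
\[
\E\|W^\top W-\E W^\top W\|\lessapprox\sqrt{nM_0},\qquad \E\|(I-P)W\|\lessapprox\sqrt{n'} .
\]
By \eqref{sizes} and Markov's inequality, with high probability
\begin{equation}\label{gram}
\lambda_{\min}(W^\top PW)\ge Q^{-\delta/4}M_0 .
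\end{equation}

\emph{Residuals.} Put
\[
e=\Psi_{k'}(\phi_{kk'}-\Pi_n\phi_{kk'}),\qquad e'=\sum_{q\ge j,\ q\ne k'}\Psi_q(\phi_{kq}-\Pi_{n'}\phi_{kq}).
\]
By Lemma~\ref{approx} and the choice of $D$, the entries of $e$ and $e'$ have mean $O(Q^{-s-1})$. Bounding their variances by \eqref{flat} and Lemma~\ref{approx}, we find
\[
\E|e|^2\lessapprox\frac{M_0\theta\,n^{-2s}}{N_{k'}},\qquad
\E|e'|^2\lessapprox\frac{M_0\theta\,(n')^{-2s}}{N_j}.
\]
The vector $Pe'$ is independent of $W$, so $\E|W^\top Pe'|^2\le\kappa\dim(\cH_n)\,\E|e'|^2\lessapprox n\,\E|e'|^2$.

On the event \eqref{gram}, the estimate $\widehat\varphi$ from the batch satisfies
\[
\widehat\varphi-\Pi_n\phi_{kk'}=(N_{k'}/\theta)^{1/2}(W^\top PW)^{-1}W^\top P(e+e'),
\]
and therefore
\[
\|\widehat\varphi-\Pi_n\phi_{kk'}\|_*^2\le2Q^{\delta/2}\Big[\frac{N_{k'}}{\theta M_0}|e|^2+\frac{N_{k'}}{\theta M_0^2}|W^\top Pe'|^2\Big].
\]
By \eqref{sizes}, the expectation of the bracket is
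\[
\lessapprox n^{-2s}+\frac{N_{k'}}{N_j}\,\frac n{M_0}\,(n')^{-2s}\le Cn^{-2s}.
\]
Thus $\|\widehat\varphi-\phi_{kk'}\|_*\le\varepsilon$ with conditional probability at least $3/4$.

\emph{Combining the batches.} The batches are conditionally independent. Except with probability $e^{-B/8}$, more than half of the estimates are within $\varepsilon$ of $\phi_{kk'}$, and then the chosen one is within $3\varepsilon$. The final projection does not increase the error and makes it bounded. The exceptional probabilities decay faster than any power of $Q$. So the risk is at most $C\varepsilon\le CQ^{3s\delta}(\Lambda/M)^s$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proof of the lower bound}\label{prooflower}

We use the example of Section~\ref{example}. We first show that the Taylor polynomials of degree $J$ of the fields $f_m$ leave $\phi_{1k'}$ undetermined. We then reduce the trajectories to such polynomials by a small change of variables. The integer $J\ge2L+2$ will be chosen large in terms of $\delta$, $s$ and $L$.

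For every multi-index $\alpha$, uniformly in $y$,
\begin{equation}\label{mean}
\Big|\int\partial^\alpha U_{qp}(z)\,g(y-z)\,dz\Big|\le C_\alpha h_q^D\le C_\alpha' Q^{-12}.
\end{equation}
To see this, move the derivatives onto $g$ and integrate over spheres. The result is a smooth function of $|z|^2\in[R^2/4,R^2/2]$, with derivatives bounded uniformly in $y$. It is integrated against a rescaled copy of $w$, which has $D$ vanishing moments.

\subsection*{Layers and hidden coefficients}

Put trajectory $m$ in \emph{layer} $j$ if $j$ is the least index in $\{2,\dots,k'\}$ with $N_jg(y_m)\ge Q^\delta$. If there is no such index, put it in layer $k'+1$. Let $M_j$ be the number of trajectories in layer $j$.

Call $(q,p)$ \emph{exposed} if $\operatorname{dist}(|z_i^{(m)}|^2,I_{qp})\le h_q$ for some $i\in C_q$ and some trajectory $m$ in a layer $j>q$. Call it \emph{hidden} otherwise. Let $\gamma$ be the vector of hidden coefficients $\xi_{qp}$, and let $\pi\gamma$ be its part with $q=k'$. Given the initial positions and the exposed coefficients, $\gamma$ is a standard Gaussian vector.

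Define a matrix $A$ whose columns are the hidden pairs $(q,p)$. Its rows are the pairs $(m,\alpha)$ with $m$ in a layer $j\le k'$ and $1\le|\alpha|\le J+1$. Its entries are
\[
A_{(m,\alpha),(q,p)}=\frac{h_j^{|\alpha|-1}}{\sqrt{n_jN_q\,g(y_m)}}\sum_{i\in C_q}\partial^\alpha U_{qp}(z_i^{(m)}).
\]
By \eqref{field},
\begin{equation}\label{jets}
\partial^\alpha V_m(0)=\tau\sqrt{n_jg(y_m)}\;h_j^{1-|\alpha|}(A\gamma)_{m,\alpha}+\text{a term not involving }\gamma .
\end{equation}

\begin{lemma}\label{design}
With high probability, $\pi\gamma$ has at least $n/2$ coordinates, $A$ is surjective, $\|A^+\|\le Q^{\delta/4}$, and $\|A^+A\pi^\top\|_\HS^2\le n/4$.
\end{lemma}

\begin{proof}
\emph{Counting.} For $u>0$ and $0<\eta<1$, the inequality $1_{\{g<u\}}\le(u/g)^{1-\eta}$ gives
\[
\int_{\{g<u\}}e^{R|y|}g(y)\,dy\le C_\eta u^{1-\eta}.
\]
With \eqref{nq} this yields $\E M_j\lessapprox MQ^\delta/N_{j-1}\le Q^{-2\delta}n_j$ for $2\le j\le k'$, the case $j=2$ being trivial.

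An agent exposes at most four pairs, and only if it lies within distance $R$ of $y_m$. Given $y_m$, that has probability at most $Cg(y_m)e^{R|y_m|}$. In layers $j>q$ we have $N_qg(y_m)<Q^\delta$. The expected number of exposed pairs of type $q$ is therefore $\lessapprox MQ^{2\delta}/N_q\le Q^{-\delta}n_q$.

With high probability, then, $M_j\le Q^{-\delta}n_j$ for all $j\le k'$, and at least $n_q/2$ pairs of each type $q$ are hidden. This event and the set of hidden pairs are determined by the $y_m$ and, for each $q$, the positions of the agents of type $q$ in layers $j>q$. Condition on these variables and assume the event. All other positions remain independent standard Gaussians.

\emph{The blocks.} Let $A_{jq}$ be the block of $A$ with rows in layer $j$ and columns of type $q$. By the definition of hidden pairs, $A_{jq}=0$ for $q<j$.

Consider the vector $H_{qp}(z)=(h_q^{|\alpha|-1}\partial^\alpha U_{qp}(z))_{1\le|\alpha|\le J+1}$. It is supported in the shell $|z|^2\in I_{qp}$, where its entries are
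\[
h_q^{-1/2}\big[w^{(|\alpha|)}(t)\,(2z)^\alpha+O(h_q)\big],\qquad t=(|z|^2-c_{qp})/h_q .
\]
The functions $w^{(|\alpha|)}(t)\,\omega^\alpha$ are linearly independent on $[0,1]\times S^{d-1}$. Indeed, the derivatives of $w$ are independent, as the Fourier transform shows, and so are the monomials of any one degree on the sphere. Polar coordinates now give, for large $Q$,
\begin{equation}\label{cov}
\sup|H_{qp}|\le C\sqrt{n_q},\qquad cI\preceq\int H_{qp}H_{qp}^\top\,dz\preceq CI .
\end{equation}

In layers $j\le k'$ we have $g(y_m)\ge1/N$, and hence $g(y_m-z)\approx g(y_m)$ for $|z|\le R$. By \eqref{mean} and \eqref{nq}, $\|\E A\|_\HS\le Q^{-1}$. For $q\ge j$ let $W=\sqrt{n_j}\,(A_{jq}-\E A_{jq})$. This matrix has at most $CQ^{-\delta}n_j$ rows and at most $n_q\le n_j$ columns, and it is a sum of independent centered terms indexed by $(m,i)$. We have $h_j\le h_q$ and $N_qg(y_m)\ge Q^\delta$, and the shells are disjoint. By \eqref{cov}, Lemma~\ref{matrix} applies with $\kappa\lessapprox1$ and $\zeta\le C(Q^{-\delta}n_q)^{1/2}$. Consequently
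\begin{equation}\label{blocks}
\E\|A_{jq}\|\lessapprox1,\qquad \E\|A_{jk'}\|_\HS^2\lessapprox Q^{-\delta}n ,
\end{equation}
where the second bound comes from summing the variances of the entries.

For $q=j$, the matrix $\E WW^\top$ is block diagonal. Its $m$-th block is $g(y_m)^{-1}\sum_{p\text{ hidden}}\operatorname{Cov}H_{jp}(y_m-x)$, with $x$ standard Gaussian. By \eqref{mean} and \eqref{cov}, its least eigenvalue is $\gtrapprox n_j$. By \eqref{m2}, $\E\|WW^\top-\E WW^\top\|\lessapprox Q^{-\delta/2}n_j$. So for any fixed $\eta>0$, with high probability,
\[
A_{jj}A_{jj}^\top\succeq Q^{-\eta}I\quad\text{and}\quad\|A_{jq}\|\le Q^\eta\qquad\text{for all }j\le q .
\]

\emph{Back substitution.} The equation $Au=b$ is solved by taking $u_j=A_{jj}^+(b_j-\sum_{q>j}A_{jq}u_q)$ for $j=k',\dots,2$, with $u_j=0$ if layer $j$ is empty. In other words, each type cancels in its own layer the effect of all more abundant types. This gives a right inverse of norm at most $CQ^{2K\eta}$. Taking $\eta$ small yields $\|A^+\|\le Q^{\delta/4}$. Finally,
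\[
\|A^+A\pi^\top\|_\HS^2\le Q^{\delta/2}\sum_j\|A_{jk'}\|_\HS^2,
\]
which is at most $n/4$ with high probability by \eqref{blocks}.
\end{proof}

Suppose the conclusions of Lemma~\ref{design} hold. The matrix $A^+A$ is the orthogonal projection onto the row space of $A$. Given $A\gamma$, the vector $\pi\gamma$ is therefore Gaussian with covariance $\Gamma=I-\pi A^+A\pi^\top$, where $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge n/4$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{And}. The squared distance to the mean has expectation $\operatorname{tr}\Gamma$ and variance $2\operatorname{tr}\Gamma^2\le2n$. By Chebyshev's inequality, every measurable $\chi$ satisfies
\begin{equation}\label{linear}
\PP_\gamma\big(|\pi\gamma-\chi(A\gamma)|^2\le n/8\big)\le128/n .
\end{equation}

\subsection*{From Taylor polynomials to trajectories}

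Since the data are exact, even a very small Taylor remainder could carry information. The next lemma lets us absorb it exactly.

Let $\mathcal B$ be the Banach space of $C^4$ gradient fields on the ball $\{|x|\le2T+1\}$. Let $\Sigma\subset\mathcal B$ be the set of constant fields of unit length, and $\mathcal P\subset\mathcal B$ the subspace of polynomial fields of degree at most $2L-2$. For $f\in\mathcal B$ with $\sup|f|<2$, solve $\dot x=f(x)$, $x(0)=0$, and put
\[
\mathcal O(f)=\big((x(t_l))_{l=2}^L,\ (\dot x(t_l))_{l=1}^L\big)\in\R^{d(2L-1)} .
\]

\begin{lemma}\label{ift}
There are $c>0$ and a $C^2$ map
\[
\Delta:\{(f,e)\in\mathcal B^2:\operatorname{dist}(f,\Sigma)<c,\ \|e\|<c\}\to\mathcal P,
\]
with bounded first and second derivatives, such that $\Delta(f,0)=0$ and $\mathcal O(f+e)=\mathcal O(f+\Delta(f,e))$.
\end{lemma}

\begin{proof}
The map $\mathcal O$ is $C^3$, by smooth dependence of solutions on parameters. At $\omega\in\Sigma$, its derivative in the direction $u$ is
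\[
\Big(\Big(\int_0^{t_l}u(t\omega)\,dt\Big)_{l=2}^L,\ \big(u(t_l\omega)\big)_{l=1}^L\Big).
\]
The gradient of $(\omega\cdot x)^r(b\cdot x)$ at $x=t\omega$ is $t^r(b+r(b\cdot\omega)\omega)$. Hence every $\R^d$-valued polynomial in $t$ of degree at most $2L-2$ has the form $u(t\omega)$ with $u\in\mathcal P$. By Hermite interpolation at $t_1,\dots,t_L$, the derivative maps $\mathcal P$ onto $\R^{d(2L-1)}$.

For $f$ near $\Sigma$, the pseudo-inverse $E(f)$ of $\mathcal O'(f)|_{\mathcal P}$ is thus a right inverse that is $C^2$ in $f$. Consider the equation $\mathcal O(f+E(f)b)=\mathcal O(f+e)$ for $b\in\R^{d(2L-1)}$. At $b=0$, the derivative of the left side in $b$ is the identity. Since $\Sigma$ is compact, the implicit function theorem gives a unique small solution $b(f,e)$ on a uniform neighbourhood of $\Sigma\times\{0\}$, with bounded first and second derivatives. Take $\Delta(f,e)=E(f)b(f,e)$.
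\end{proof}

Put $h=h_2$, the smallest cell length. Given the initial positions and the exposed coefficients, and for $a\in\{1,2\}$, let $G_a$ be the open set of those $\gamma$ for which
\begin{align}
\|\xi\|_\infty&<a\log Q,\label{g1}\\
|\partial^\alpha f_m(0)|&<aQ^{-\delta/2}h^{1-|\alpha|}&&\text{for all }m\text{ and }|\alpha|\le J,\label{g2}\\
|f_m(0)|&>\tau Q^{-4}/a&&\text{for all }m\text{ in layers }j\le k'.\label{g3}
\end{align}

\begin{lemma}\label{good}
Under the joint law of $\xi$ and the initial positions, $\gamma\in G_1$ with high probability.
\end{lemma}

\begin{proof}
Condition \eqref{g1} holds with high probability because $\xi$ has at most $2KQ^4$ coordinates.

Fix such a $\xi$, and fix $y_m$. Each component of $\partial^\alpha f_m(0)$ is a sum of independent terms. The $N_q$ terms of type $q$ are bounded by $C\tau N_q^{-1/2}h^{-1/2-|\alpha|}\log Q$, and the mean of the sum is $O(\tau)$ by \eqref{mean}. By Hoeffding's inequality, $|\partial^\alpha f_m(0)|\le\tau h^{-1/2-|\alpha|}\log^2Q$ except with probability $Ce^{-c\log^2Q}$. Since $s\ge1$, \eqref{nq} gives $\tau\le CQ^{-\delta}h^{3/2}$. A union bound proves \eqref{g2}.

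Now fix positions satisfying Lemma~\ref{design}, and fix the exposed coefficients. Every row of $A$ has norm at least $1/\|A^+\|\ge Q^{-1}$. By \eqref{jets}, for $m$ in a layer $j\le k'$ each component of $f_m(0)$ is Gaussian with standard deviation at least $\tau Q^{-2}$. So \eqref{g3} fails with probability at most $CMQ^{-2}$.
\end{proof}

\begin{lemma}\label{change}
Let $J$ be large enough. Fix initial positions satisfying Lemma~\ref{design}, and fix the exposed coefficients. For large $Q$ there is a map $\Theta$ on $G_1$ such that
\begin{enumerate}
\item[(a)] for $\gamma\in G_1$, the data are a measurable function of $A\Theta(\gamma)$;
\item[(b)] $|\Theta(\gamma)-\gamma|\le1$;
\item[(c)] $\PP_\gamma(\gamma\in G_1,\ \Theta(\gamma)\in\mathcal E)\le2\,\PP_\gamma(\gamma\in\mathcal E)$ for every Borel set $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $G_2$. Call a quantity \emph{tame} if it is $O(Q^c)$, and \emph{negligible} if it is $O(Q^{c-\delta J/2})$, for an exponent $c$ that does not depend on $J$. The implied constants may depend on $J$. The quantities $1/h$ and $1/\tau$ are tame. By \eqref{nq} and \eqref{field},
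\begin{equation}\label{crude}
\sup_x|\partial^\alpha f_m(x)|\le C_\alpha h^{-|\alpha|}\|\xi\|_\infty\qquad\text{for every }\alpha .
\end{equation}
Since $f_m$ is linear in $\xi$, this also bounds the derivatives with respect to $\gamma$.

\emph{The last layer.} By \eqref{g2}, \eqref{crude} and Taylor's theorem, for large $J$ we have $|f_m|\le CQ^{-\delta/2}h$ on the ball $|x|\le Q^{-\delta/3}h$. The displacement therefore stays in this ball until time $T$. If $m$ is in layer $k'+1$ and $(q,p)$ is hidden, then $U_{qp}(z_i^{(m)}+x)$ vanishes on the ball for all $i\in C_q$. Such a trajectory does not depend on $\gamma$.

\emph{The other layers.} Let $m$ be in a layer $j\le k'$. Put $v_m=|f_m(0)|$ and $\widehat f_m(x)=f_m(v_mx)/v_m$. The trajectory of $f_m$ is $v_m$ times that of $\widehat f_m$. Write $\widehat f_m=p_m+e_m$, where $p_m$ is the Taylor polynomial of degree $J$ at zero. Both terms are gradient fields.

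By \eqref{g2}, $v_m/h\le2Q^{-\delta/2}$ and $\operatorname{dist}(p_m,\Sigma)\le CQ^{-\delta/2}$. By \eqref{g3} and \eqref{crude}, $1/v_m$ and $\partial_\gamma v_m$ are tame. So \eqref{crude} shows that $\partial^\alpha\widehat f_m$ and $\partial_\gamma\partial^\alpha\widehat f_m$ are bounded on $\{|x|\le2T+1\}$ by a tame multiple of $(v_m/h)^{|\alpha|}$, for $|\alpha|\le J+1$. It follows that $\partial_\gamma p_m$ is tame and, by Taylor's theorem, that $e_m$ and $\partial_\gamma e_m$ are negligible in $\mathcal B$.

In Lemma~\ref{ift}, both $\Delta(f,e)$ and $\partial_f\Delta(f,e)$ vanish at $e=0$ and so are $O(\|e\|)$. By the chain rule, $\Delta_m=\Delta(p_m,e_m)$ and $\partial_\gamma\Delta_m$ are negligible. Undo the scaling by writing $v_m\Delta_m(x/v_m)=-\nabla\widetilde V_m(x)$ with $\widetilde V_m(0)=0$. The degree of $\widetilde V_m$ is at most $2L-1$, whatever $J$ is. Its coefficients and their $\gamma$-derivatives are therefore still negligible.

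By Lemma~\ref{ift}, the observations of trajectory $m$ are exactly those produced by the potential
\begin{equation}\label{surrogate}
(\text{Taylor polynomial of $V_m$ of degree }J+1)+\widetilde V_m .
\end{equation}
Define
\[
\varrho(\gamma)_{m,\alpha}=\frac{h_j^{|\alpha|-1}\,\partial^\alpha\widetilde V_m(0)}{\tau\sqrt{n_jg(y_m)}},\qquad
\Theta(\gamma)=\gamma+A^+\varrho(\gamma).
\]
Since $A$ is surjective, $A\Theta(\gamma)=A\gamma+\varrho(\gamma)$. By \eqref{jets}, this vector determines the gradient of \eqref{surrogate}. This proves (a).

\emph{Change of variables.} The map $\Theta-\mathrm{id}$ and its derivative are negligible on $G_2$. For large $J$ both have norm at most $Q^{-5}$, which gives (b).

Divide each of \eqref{g1}--\eqref{g3} by its right side. By \eqref{crude}, the resulting left sides have tame Lipschitz constants in $\gamma$. For large $J$, a segment of length $2\sup|\Theta-\mathrm{id}|$ that starts in $G_1$ thus lies in $G_2$. Two points of $G_1$ with the same image are joined by such a segment, along which $\|\Theta'-I\|<1$, so they coincide. Hence $\Theta$ is injective on $G_1$.

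The dimension of $\gamma$ is at most $2KQ^4$, so $\det\Theta'=1+o(1)$. Also $|\gamma|\le CQ^2\log Q$ on $G_1$, so the Gaussian densities at $\gamma$ and $\Theta(\gamma)$ have ratio $1+o(1)$. The change of variables formula gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\widehat\phi$ be any estimator of $\phi_{1k'}$. For each hidden pair $(k',p)$ put
\[
\widehat\gamma_p=\frac{\langle\widehat\phi,\psi_{k'p}\rangle_\rho}{\tau\sqrt{N_{k'}}\,\|\psi_{k'p}\|_\rho^2}.
\]
By Bessel's inequality, $\|\widehat\phi-\phi_{1k'}\|_\rho\ge c\tau\sqrt{N_{k'}}\,|\widehat\gamma-\pi\gamma|$.

Condition on initial positions satisfying Lemma~\ref{design} and on the exposed coefficients. By Lemma~\ref{change}(a), $\widehat\gamma=\chi(A\Theta(\gamma))$ on $G_1$ for some measurable $\chi$. If $\gamma\in G_1$ and $|\widehat\gamma-\pi\gamma|\le\sqrt n/4$, then (b) gives
\[
|\pi\Theta(\gamma)-\chi(A\Theta(\gamma))|^2\le n/8 .
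\]
By (c) and \eqref{linear}, this happens with probability at most $256/n$.

Now use Lemmas~\ref{design} and~\ref{good}. With high probability under the joint law, the kernels \eqref{prior} are admissible and
\[
\|\widehat\phi-\phi_{1k'}\|_\rho\ge c\tau\sqrt{N_{k'}n}=cQ^{-\delta}n^{-s}\ge c'Q^{-(3s+1)\delta}\min\{1,\Lambda/M\}^s .
\]
The vector $\xi$ is independent of the initial conditions. By Fubini's theorem, there is therefore a fixed admissible $\bm\phi$ for which this inequality holds with probability at least $1/2$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.

\bibitem{BLLT} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

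\bibitem{BFHM} M.~Bongini, M.~Fornasier, M.~Hansen and M.~Maggioni. Inferring interaction rules from observations of evolutive systems I: The variational approach. \emph{Math. Models Methods Appl. Sci.} 27, 2017.

\bibitem{FKT} J.~Feng, C.~Kulick and S.~Tang. Data-driven learning of interaction laws in multispecies particle systems with Gaussian processes: Convergence theory and applications. arXiv:2511.02053.

\bibitem{GM} S.~van de Geer and A.~Muro. The additive model with different smoothness for the components. arXiv:1405.6584.

\bibitem{HKNPU} A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno and M.~Ullrich. Random sections of ellipsoids and the power of random information. \emph{Trans. Amer. Math. Soc.} 374, 2021.

\bibitem{HSab} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{KK} M.~Kohler and A.~Krzy\.zak. Optimal global rates of convergence for interpolation problems with random design. \emph{Statist. Probab. Lett.} 83, 2013.

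\bibitem{KS} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.} 44, 2024.

\bibitem{LWLM} Q.~Lang, X.~Wang, F.~Lu and M.~Maggioni. Learning multi-type heterogeneous interacting particle systems. arXiv:2602.03954.

\bibitem{LL} Z.~Li and F.~Lu. On the coercivity condition in the learning of interacting particle systems. arXiv:2011.10480.

\bibitem{LLMTZ} Z.~Li, F.~Lu, M.~Maggioni, S.~Tang and C.~Zhang. On the identifiability of interaction functions in systems of interacting particles. arXiv:1912.11965.

\bibitem{LMT} F.~Lu, M.~Maggioni and S.~Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. \emph{J. Mach. Learn. Res.} 22(32), 2021. arXiv:1910.04832.

\bibitem{LZTM} F.~Lu, M.~Zhong, S.~Tang and M.~Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

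\bibitem{MTZM} J.~Miller, S.~Tang, M.~Zhong and M.~Maggioni. Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.

\bibitem{NPK} O.~Nash, G.~A. Pavliotis and N.~Kantas. Likelihood-based inference for multi-species stochastic interacting particle systems. arXiv:2612.03975.

\bibitem{Rob} P.~M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 1988.

\bibitem{SKP} L.~Sharrock, N.~Kantas and G.~A. Pavliotis. Parameter estimation for multi-species interacting diffusions. arXiv:2612.30677.

\bibitem{Tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wahl} M.~Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

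\bibitem{WSL} X.~Wang, I.~Seroussi and F.~Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.

\bibitem{YBM} S.~Yi, S.~Balakrishnan and G.~Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.

\end{thebibliography}
\end{document}
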